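# With Three or More Agents and Many Items, No Strategyproof Ordinal Mechanism Is Ex-ante Envy-Free and Ex-post EF$k$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study randomized mechanisms that allocate all of $m$ indivisible items to $n$ agents who report strict rankings. Ex-ante envy-freeness, in the stochastic dominance sense, is known to be compatible with ex-post *envy-freeness up to one item* (EF1). We show that adding strategyproofness makes this impossible, with no efficiency requirement, already for 3 agents and 25 items. For every fixed $n\ge3$, a strategyproof, ex-ante envy-free mechanism has worst-case ex-post envy of $\Omega(\sqrt{\log m})$ items. If the lottery implementing the assignment probabilities may also use additive utilities, the optimal guarantee for large $m$ is $\Theta(\sqrt n)$ items. Both lower bounds come from a rigidity theorem: after symmetrization, every such mechanism is close to equal division on a padded copy of every small instance. Under *weak* strategyproofness, we achieve ex-ante envy-freeness with ex-post EF2, and also weak ex-ante envy-freeness with ex-post EF1 and first-choice maximality.

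## 1 Introduction

Can a lottery over assignments be fair before and after it is drawn, and also give agents no reason to lie? Without the last requirement it can. Freeman et al. [2020] and Aziz [2020] obtain the "best of both worlds" from rankings alone: their lotteries are *sd-envy-free* (sd-EF), and every outcome is EF1. However, their mechanisms can be manipulated.

Guo et al. [2023] examine which guarantees of efficiency, fairness and incentives can hold together. They prove that no neutral, *sd-weakly-strategyproof* (sd-WSP) mechanism is ex-post EF1, *Pareto efficient* (PE) and *first-choice maximal* (FCM). This impossibility assumes efficiency, as do those of Kojima [2009], Nesterov [2017] and Basteck and Ehlers [2023]. One might therefore hope that giving up efficiency secures the rest. For two agents it does: equal division is sd-EF and *sd-strategyproof* (sd-SP), and it is a lottery over EF1 assignments [Bu and Tao, 2024].

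We show that this hope fails for every larger number of agents, even if EF1 is relaxed to envy-freeness up to $k$ items (EF$k$) for any fixed $k$.

| Incentives | Ex-ante | Ex-post | Efficiency | Size | Possible? |
|---|---|---|---|---|---|
| none | sd-EF | EF1 | PE | any | Y [Aziz, 2020] |
| sd-SP | sd-EF | EF1 | none | $n=2$ | Y [Bu and Tao, 2024] |
| sd-SP | sd-EF | EF1 | none | $n=3$, $m\ge25$ | **N** (Proposition 1) |
| sd-SP | sd-EF | EF$k$ | none | $n\ge3$, $m$ large | **N** (Theorem 2) |
| sd-WSP | sd-EF | EF2 | none | any | **Y** (Theorem 4) |
| sd-WSP | sd-WEF | EF1 | FCM; PE with probability $\ge1-\varepsilon$ | any | **Y** (Theorem 5) |

*Table 1: Ordinal mechanisms that allocate every item. Here sd-WEF is weak sd-envy-freeness.*

**Our contributions.** The negative results apply to every sd-SP and sd-EF ordinal mechanism that allocates all items.

- After symmetrization, there are $d$ consecutive ranks with the following property. Whenever agents disagree only within these ranks, every assignment probability is within $(nd)^{10n}/m$ of $1/n$ (Theorem 1).
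- For fixed $n\ge3$, ex-post EF$k$ requires $k=\Omega(\sqrt{\log m})$ (Theorem 2). Equal division achieves $O(\log m)$.
- If the implementing lottery may depend on additive utilities, we still need $k=\Omega(\sqrt n)$ for large $m$ (Theorem 3). Equal division matches this bound.

We also give two sd-WSP mechanisms. The first shows that Theorem 2 needs full strategyproofness. The second shows that the impossibility of Guo et al. disappears if PE may fail with arbitrarily small probability.

**Related work and Discussions.** Amanatidis et al. [2017] rule out deterministic truthful EF1 mechanisms for two additive agents. The closest work on randomized mechanisms is by Bu and Tao [2024]. Using cardinal reports, they obtain truthful mechanisms whose ex-post envy is bounded in terms of $n$. They also show that one particular rule, equal division, has no EF1 implementation for three agents. Proposition 1 builds on their example.

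Babaioff et al. [2026] and Ma et al. [2026] obtain ex-post maximin share guarantees from truthful rules with ordinal assignment probabilities. The rule of Ma et al. is sd-SP and sd-EF, and its implementation uses utilities. Theorem 3 covers every design of this kind. None of our lower bounds applies when the probabilities themselves depend on cardinal reports.

In house allocation, Shende and Purohit [2023] and Basteck and Ehlers [2023] construct sd-SP and sd-EF mechanisms that improve on equal division, and prove limits on their efficiency. Theorem 1 assumes no functional form and no form of non-bossiness. Its proof starts from the adjacent-swap technique of Gibbard [1977] and from equalities on shared prefixes, as used by Nesterov [2017].

Our hard instances come from discrepancy theory. Theorem 2 uses the three permutations of Newman et al. [2012] and a version of the martingale of Franks [2018]. Franks bounds a second moment, whereas envy controls only a first moment, so we need a different estimate. Theorem 3 borrows item blocks from Manurangsi and Meka [2026] and complementary agents from Manurangsi and Suksompong [2022].

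## 2 Preliminaries

Let $N=\{1,\dots,n\}$ be the agents and $M$ the $m$ items, with $n,m\ge2$. A *profile* $R=(\succ_i)_{i\in N}$ consists of strict rankings of $M$. The position of item $o$ in ranking $\sigma$ is $rk(\sigma,o)$. A *prefix* of a ranking is the set of its $p$ best items, for some $0\le p\le m$.

**Assignments and Mechanisms.** An *assignment* $A$ partitions $M$ into bundles $A(1),\dots,A(n)$. A *random assignment* $P$ is a nonnegative $n\times m$ matrix whose columns sum to one. We write $P(i,S)=\sum_{o\in S}P(i,o)$. A lottery over assignments *implements* $P$ if each $i$ gets each $o$ with probability $P(i,o)$. A *mechanism* $f$ maps profiles to random assignments. *Equal division* sets every entry to $1/n$.

### 2.1 Desirable Properties

A row *stochastically dominates* another under $\succ_i$ if it has at least as much mass on every prefix of $\succ_i$. It *lexicographically dominates* the other if it is larger at the $\succ_i$-best item where they differ.

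An assignment $A$ satisfies:

1. **EF$k$** if, for all agents $i,j$ and every prefix $U$ of $\succ_i$,
$$|A(j)\cap U|\le|A(i)\cap U|+k.\tag{1}$$
Equivalently, $A(i)$ stochastically dominates $A(j)$ after at most $k$ items are removed from $A(j)$.
2. **PE** if no other assignment lexicographically improves every bundle that it changes.
3. **FCM** if every item that some agent ranks first goes to such an agent.

A mechanism has one of these properties *ex-post* if each $f(R)$ is implemented by a lottery over assignments with that property. A mechanism satisfies:

1. **sd-EF** if each agent's row always stochastically dominates every other row under her ranking, and **sd-WEF** if it is never stochastically dominated by an unequal row of another agent.
2. **sd-SP** if an agent's truthful row stochastically dominates every row she can get by misreporting, and **sd-WSP** if it is never stochastically dominated by an unequal such row.
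3. **Neutrality** (respectively, **anonymity**) if it commutes with renaming items (respectively, agents).

Thus sd-SP and sd-EF mean truthfulness and envy-freeness in expectation for all nonnegative additive utilities consistent with the rankings.

We also consider a weaker ex-post requirement. A mechanism is **EF$k$ for known utilities** if, for every $R$ and all such utilities $(u_i)$, some lottery implements $f(R)$ using only assignments with the following property: for all $i,j$, we have $u_i(A(i))\ge u_i(A(j)\setminus X)$ for some $X$ with $|X|\le k$.

**Remark 1.** Averaging $f$ over all renamings of agents and items preserves sd-SP, sd-EF and both versions of EF$k$. In proving impossibilities we may therefore assume neutrality and anonymity.

## 3 Rigidity of Strategyproof Envy-Free Mechanisms

Throughout this section, $f$ is neutral, sd-SP and sd-EF. The *excess* of agent $j$ on a set $S$ is
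$$y_R(j,S)=f(R)(j,S)-|S|/n,$$
so $\sum_jy_R(j,S)=0$. Lemmas are proved in the Appendix.

**Lemma 1.**

(i) *If $U$ is a prefix of $\succ_i$, then $y_R(i,U)\ge0$ and $|y_R(j,U)|\le n\,y_R(i,U)$ for all $j$. Agents who share a prefix have the same excess on it, and this excess is zero if all agents share it.*

(ii) *Suppose a group $H$ changes its reports, and $U$ is a prefix of every member both before and after. Then the members' excess on $U$ does not change.*

(iii) *If the members of a group report one ranking and all swap the same adjacent items $a,b$, their common row changes by a multiple of $\mathbf 1_a-\mathbf 1_b$.*

When only two rankings are reported, $f$ must be a scoring rule.

**Lemma 2.** *For each nonempty $H\subsetneq N$ there are scores $w_H(1)\ge\dots\ge w_H(m)$, with $w_H(1)-w_H(m)\le1/n$, such that whenever $H$ reports $\sigma$ and all other agents report $\pi$,*
$$y(i,o)=w_H(rk(\sigma,o))-w_H(rk(\pi,o))\qquad(i\in H,\ o\in M).$$

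The scores must be nearly flat on some stretch of ranks. We will show that this controls all profiles that differ only on that stretch, however many distinct rankings they contain.

A *window of length $d$* is a partition $M=T\cup W\cup B$ with $|W|=d$, together with fixed orders on $T$ and $B$. In a *window profile*, every agent ranks $T$ first in its fixed order, then $W$ in any order, then $B$ in its fixed order. By Lemma 1(i), all excesses on items outside $W$ are then zero.

For a given window, define:

- $\delta$, the largest gap $w_H(p)-w_H(p+1)$ over all $H$ and all $|T|<p<|T|+d$;
- $\eta_s$, for $0\le s<n$, the largest $|y_R(j,o)|$ over all $j,o$ and all window profiles in which agents $s+1,\dots,n$ report the same ranking.

Then $\eta_0=0$, and $\eta_{n-1}$ covers all window profiles.

**Lemma 3.** *Let $1\le s<n$. Consider a window profile in which agents $s+1,\dots,n$ report $\pi$, and the ranking of agent $s$ differs from $\pi$ by one adjacent swap. Whatever agents $1,\dots,s-1$ report in the window, all $j$ and $o$ satisfy*
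$$|y(j,o)|\le\gamma_s:=n\delta+20n^3d^2\eta_{s-1}.$$

**Theorem 1.** *Let $f$ be neutral, sd-SP and sd-EF, and let $2\le d\le m$. There is a window of length $d$ such that, for every window profile $R$, agent $j$ and item $o$,*
$$\left|f(R)(j,o)-\frac1n\right|\le\frac{(nd)^{10n}}m.$$

*Proof.* **Choosing the window:** By Lemma 2, the gaps over all $H$ and $p$ sum to at most $2^{n-1}$. There are at least $m/(2d)$ disjoint blocks of $d$ consecutive ranks. One of them gives a window with $\delta\le2^nd/m\le(nd)^n/m$.

Fix $1\le s<n$ and write $\eta=\eta_{s-1}$ and $\gamma=\gamma_s$. Fix window rankings for agents $1,\dots,s-1$. Let $y_{\sigma,\pi}$ denote excesses when agent $s$ reports $\sigma$ and agents $s+1,\dots,n$ report $\pi$. Let $\pi$ order $W$ as $z_1,\dots,z_d$.

**Raising one item:** Let $o=z_q$. For $p\le q$, obtain $\sigma_p$ from $\pi$ by moving $o$ up to position $p$ of the window. For $p<q$, Lemma 1(iii) gives
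$$y_{\sigma_p,\pi}(s,o)-y_{\sigma_{p+1},\pi}(s,o)=y_{\sigma_{p+1},\pi}(s,z_p)-y_{\sigma_p,\pi}(s,z_p).\tag{2}$$
Put $Z_p=T\cup\{z_1,\dots,z_p\}$. Both $Z_{p-1}$ and $Z_p$ are prefixes of both $\sigma_{p+1}$ and $\pi$. By Lemma 1(ii) for agent $s$, the first term on the right of (2) equals $y_{\pi,\pi}(s,z_p)\le\eta$.

For the second term, apply Lemma 1(ii) to the group $\{s+1,\dots,n\}$, and then Lemma 3. For $Z\in\{Z_{p-1},Z_p\}$,
$$y_{\sigma_p,\pi}(n,Z)=y_{\sigma_p,\sigma_{p+1}}(n,Z)\le d\gamma.$$
Lemma 1(i) gives $|y_{\sigma_p,\pi}(s,Z)|\le nd\gamma$ for both sets, so $|y_{\sigma_p,\pi}(s,z_p)|\le2nd\gamma$. Summing (2) over $p<q$ and using $\sigma_q=\pi$, we obtain
$$y_{\sigma_1,\pi}(s,o)\le\lambda:=d(\eta+2nd\gamma).$$

**Arbitrary reports:** By sd-SP, reporting $\sigma_1$ maximizes the excess of agent $s$ on $T\cup\{o\}$. Hence $y_{\sigma,\pi}(s,o)\le\lambda$ for every window ranking $\sigma$ and every $o\in W$. Her excess on each of her prefixes is therefore at most $d\lambda$. Every item is the difference of two such prefixes, so Lemma 1(i) yields
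$$\eta_s\le2nd\lambda=(2nd^2+80n^5d^5)\,\eta_{s-1}+4n^3d^3\delta.$$
Since $nd\ge4$, this implies $\eta_s+\delta\le(nd)^9(\eta_{s-1}+\delta)$. Thus $\eta_{n-1}\le(nd)^{9(n-1)}\delta\le(nd)^{10n}/m$. ∎

## 4 Impossibility Results

We begin with a small case that needs only Lemmas 1 and 2.

**Proposition 1.** *For $n=3$ and $m\ge25$, no mechanism is sd-SP, sd-EF and ex-post EF1.*

*Proof.* Suppose $f$ is such a mechanism, and assume it is neutral and anonymous. Then all one-agent groups have the same score gaps, which sum to at most $1/3$. The eight windows of length four with $|T|=0,3,\dots,21$ use disjoint gaps. So one of them has scores $w_1\ge\dots\ge w_4$ with $D:=w_1-w_4\le1/24$. In this window, take the profile
$$1:\ u\succ v\succ a\succ b,\qquad2:\ u\succ v\succ b\succ a,\qquad3:\ a\succ b\succ u\succ v.$$

**What EF1 requires:** Each agent gets exactly a third of $T$, so (1) holds within $W$. In particular, each agent gets one of her three best items in $W$. We claim that
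$$|A(1)\cap\{u,v,a\}|+|A(2)\cap\{u,v,b\}|+|A(3)\cap\{a,b\}|\ge3.$$
Otherwise the three terms are $1,1,0$, and agent 3 gets $u$. She cannot also get $v$, by EF1 for agent 1. If agent 1 gets $v$, the three counts force $a$ and $b$ to go to agent 2. If agent 2 gets $v$, they force both to go to agent 1. Either case violates EF1 for agent 3. Taking expectations in the claim gives
$$y(1,\{u,v,a\})+y(2,\{u,v,b\})+y(3,\{a,b\})\ge1/3.\tag{3}$$

**What sd-SP and sd-EF allow:** Let $g=y(1,\{u,v\})=y(2,\{u,v\})$. This is unchanged if agent 2 copies agent 1, so Lemma 2 gives $2g=w_1+w_2-w_3-w_4\le2D$. Since excesses sum to zero along rows and columns,
$$y(3,\{a,b\})=2g,\qquad y(2,\{u,v,b\})=y(1,a)+y(3,a).$$
Agent 1 does not envy agent 3 on $T\cup\{u,v,a\}$, so $y(3,a)\le3g+y(1,a)$. If agent 1 copies agent 3, Lemma 2 gives her excess $D/2$ on $a$. Hence $y(1,a)\le D/2$ by sd-SP. The left side of (3) is thus at most
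$$6g+3y(1,a)\le7.5D\le5/16,$$
a contradiction. ∎

EF$k$ does not normally force bundles to be balanced on an agent's prefixes, because she may hold far more than her share of them. The next lemma shows that it does so on average when her excess is small. Draw $A$ from a lottery implementing $f(R)$, draw an agent $J$ uniformly and independently, and put
$$\mu(S)=|A(J)\cap S|-|S|/n.$$

**Lemma 4.** *Suppose $y_R(i,U)\le1$, and (1) holds for this $i$ and $U$, for all $j$, in every outcome. Then $\mathbb E|\mu(U)|\le2(k+1)$.*

If $m\ge(nd)^{11n}$, the condition $y_R(i,U)\le1$ holds for every set $U$ at every profile of the window from Theorem 1.

**Theorem 2.** *Let $n\ge3$, let $h\ge1$ be an integer, and let $m\ge(n^23^h)^{11n}$. Every sd-SP, sd-EF and ex-post EF$k$ mechanism has $k+1\ge\sqrt h/255$. In particular, $k=\Omega(\sqrt{\log m})$ for each fixed $n\ge3$.*

*Proof.* **The profile:** Consider the tree of words over $\{0,1,2\}$ of length at most $h$. Give a leaf $\lfloor n/2\rfloor$ items if its digit sum is even, and $\lceil n/2\rceil$ items otherwise. There are $d\le n3^h$ items in total. Using Remark 1, identify them with the set $W$ from Theorem 1.

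Let $W_v$ be the items in the subtree of node $v$. The subtree has $3^\ell$ leaves for some $\ell$, and its numbers of even and odd leaves differ by one. So $|W_v|/n$ is within $1/(2n)$ of the half-integer $3^\ell/2$. In every outcome,
$$|\mu(W_v)|\ge1/3.\tag{4}$$

Agent $r\in\{1,2,3\}$ ranks the leaves lexicographically with digit order $r,r+1,r+2$ modulo 3, and ranks the items within a leaf arbitrarily. All other agents copy agent 1. Lemma 4 applies to every prefix of every agent. Put $K=6(k+1)$.

**A martingale:** Let $U_r(v)$ be the set of all items that agent $r$ ranks above $W_v$, and define
$$F(v)=\frac12\sum_{r=1}^3\Big(\mu(U_r(v))+\mu(U_r(v)\cup W_v)\Big).$$
Then $\mathbb E|F(v)|\le K$ for every $v$. Also $\mathbb E|\mu(W)|\le K$, since $W$ is a difference of two prefixes.

For an internal node $v$, write $x_c=\mu(W_{vc})$, with indices modulo 3. Across the three rankings, child $c$ is preceded twice by child $c-1$ and once by child $c+1$. Hence
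$$F(vc)-F(v)=2x_{c-1}+x_{c+1}+\tfrac32x_c-\tfrac32(x_0+x_1+x_2)=\tfrac12(x_{c-1}-x_{c+1}).\tag{5}$$

Let $v_0,\dots,v_h$ be a uniformly random path from the root to a leaf, independent of $(A,J)$. By (5), $X_t=F(v_t)$ is a martingale with respect to $(A,J,v_t)$, and $\mathbb E|X_h|\le K$. Doob's maximal inequality shows that the event $G=\{\max_t|X_t|\le2K\}$ has probability at least $1/2$.

Let $\Delta_t=\max_{c,c'}|x_c-x_{c'}|$ at node $v_t$. With conditional probability at least $1/3$, the next step has absolute value $\Delta_t/2$.

**An upper bound on the steps:** Let $\phi_L(x)=x^2$ for $|x|\le L$, and $\phi_L(x)=2L|x|-L^2$ otherwise. This function is even and convex, and $0\le\phi_L(x)\le2L|x|$. Put $\phi=\phi_{4K}$ and $\psi=\phi_{2K}$. For $|x|\le2K$, comparing second derivatives in $z$ gives
$$\phi(x+z)\ge\phi(x)+\phi'(x)z+\psi(z).$$
Apply this at steps with $|X_t|\le2K$, and convexity at the other steps. The linear terms have mean zero, so
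$$8K^2\ge\mathbb E\,\phi(X_h)\ge\frac13\,\mathbb E\Big[\mathbf 1_G\sum_{t<h}\psi(\Delta_t/2)\Big].\tag{6}$$

**A lower bound on the steps:** Write $\mu_t=\mu(W_{v_t})$. Since $\mu_t=x_0+x_1+x_2$, we have $|\mu_{t+1}|\le\frac13|\mu_t|+\frac23\Delta_t$. By convexity,
$$\psi(\mu_{t+1}/2)\le\tfrac13\psi(\mu_t/2)+\tfrac23\psi(\Delta_t/2).$$
Summing over $t<h$ and using (4), we obtain on every path
$$\sum_{t<h}\psi(\Delta_t/2)\ge\sum_{t=1}^h\psi(\mu_t/2)-\tfrac12\psi(\mu_0/2)\ge\frac h{36}-K|\mu_0|.$$
Together with (6), this gives $24K^2\ge h/72-K^2$. Thus $h\le1800K^2=64800(k+1)^2\le255^2(k+1)^2$. ∎

Knowing the utilities does not remove the obstacle when there are many agents.

**Theorem 3.** *There is a constant $c>0$ such that, for all sufficiently large $n$ and all $m\ge n^{33n}$, every sd-SP and sd-EF mechanism that is EF$k$ for known utilities has $k\ge c\sqrt n$.*

*Proof.* We use the following embedding theorem [Schechtman, 1981; Litvak et al., 2005]. There is $c_0\in(0,1)$ such that, for all large $r$ and $q=\lfloor c_0r\rfloor$, some $v_1,\dots,v_r\in\{-1,1\}^q$ satisfy
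$$\frac1r\sum_{t=1}^r|\langle v_t,z\rangle|\ge c_0\|z\|_2\qquad\text{for all }z\in\mathbb R^q.$$

Take $r=\lfloor n/2\rfloor$, and apply Remark 1 and Theorem 1 with $d=qr\le n^2$. Split $W$ into blocks $W_1,\dots,W_q$ of $r$ items each. Within the window, agent $2t-1$ ranks first the blocks where $v_t$ is positive, and agent $2t$ ranks first the others. If $n$ is odd, agent $n$ copies agent 1.

Let $U_i$ consist of $T$ and the blocks that $i$ ranks first. Her utility is the indicator of $U_i$ plus a positive perturbation that decreases strictly along her ranking and has total less than one. For these utilities, EF$k$ implies (1) for $U=U_i$, so Lemma 4 applies.

Let $z=(\mu(W_1),\dots,\mu(W_q))$. Since $1/3\le r/n\le1/2$, every coordinate has absolute value at least $1/3$. Moreover, $\langle v_t,z\rangle=\mu(U_{2t-1})-\mu(U_{2t})$. Therefore
$$4(k+1)\ge\mathbb E\,\frac1r\sum_t|\langle v_t,z\rangle|\ge\frac{c_0\sqrt q}3=\Omega(\sqrt n).\qquad∎$$

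**Remark 2 (Upper bounds).** Handing out the parts of any $n$-partition in uniformly random order implements equal division, which is sd-SP and sd-EF. Known partitions give the following guarantees.

- For $n$ additive utilities, some partition is envy-free up to $O(\sqrt n)$ items however its parts are handed out [Manurangsi and Suksompong, 2022, Theorem 1.3]. So Theorem 3 is tight up to a constant factor.
- The prefixes of $n$ rankings have hereditary discrepancy $O(n\log m)$ [Bohus, 1990]. Hence some $n$-partition splits every prefix evenly up to $O(n\log m)$ items [Doerr and Srivastav, 2003]. For fixed $n\ge3$, the best $k$ in Theorem 2 thus lies between $\Omega(\sqrt{\log m})$ and $O(\log m)$.
- For $n=2$, pair off consecutive items in each ranking and two-color the union of the two matchings. This gives EF1 [Kyropoulou et al., 2020; Bu and Tao, 2024], so the condition $n\ge3$ is necessary.

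## 5 Two Weakly Strategyproof Mechanisms

For both mechanisms below, the truthful row equals or lexicographically dominates every row obtained by misreporting. This implies sd-WSP. The idea of enforcing such incentives through a small random side problem appears in Chakrabarty and Swamy [2014].

In the *probabilistic serial* rule PS, all agents consume their best available item at unit speed until nothing remains [Bogomolnaia and Moulin, 2001; Kojima, 2009]. It is sd-EF and ex-post EF1 [Aziz, 2020]. *Split PS* draws a uniformly random pair $S\subseteq M$ and runs PS separately on $S$ and on $M\setminus S$.

**Theorem 4.** *Split PS is sd-EF, ex-post EF2 and sd-WSP.*

*Proof.* **sd-EF and EF2:** Add the corresponding prefix inequalities for the two runs.

**sd-WSP:** At the first position where a misreport of agent $i$ differs from her true ranking, let the true item be $a$ and the reported item $b$. On any item set, the truthful and false runs coincide until all items above $a$ are exhausted. So her shares of those items are unchanged.

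Her share of $a$ does not increase. This is clear if $a$ is unavailable by that time. Otherwise, let the truthful agent consume $a$ during $[t,t']$. If the false run exhausts $a$ by $t'$, she gets at most $t'-t$ of it.

If it does not, induction over exhaustion times shows that, until $t'$, every other item has no more supply left in the false run than in the truthful run. Indeed, an agent other than $i$ who is consuming an item in the truthful run also consumes it in the false run, unless it is exhausted there. The other agents therefore consume at least as much of $a$ in the false run.

Finally, consider the run on $S=\{a,b\}$, and suppose $s$ other agents prefer $a$. Her share of $a$ falls from $\min\{\frac1{s+1},\frac2n\}$ to $\max\{0,\frac2n-\frac1{n-s}\}$. The fall is strict because $\frac1{s+1}+\frac1{n-s}\ge\frac4{n+1}>\frac2n$. ∎

The *reserve draft* has a parameter $\varepsilon\in(0,1)$. Like the double round robin of Aziz et al. [2022], it uses two opposite picking orders.

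1. For each item that is a first choice, select one agent who ranks it first, uniformly at random. Call these agents *winners* and the rest *losers*.
2. Order the winners uniformly at random, followed by the losers in an independent uniformly random order.
3. With probability $1-\varepsilon$, let $S=\emptyset$. Otherwise, draw a uniformly random set of at most $n$ items and delete all first choices from it to obtain $S$.
4. Allocate $M\setminus S$ by round robin in the chosen order.
5. In the reverse order, each agent picks her best remaining item of $S$, while any remain.

**Theorem 5.** *The reserve draft is neutral, sd-WSP and sd-WEF. Every outcome is FCM and EF1, and the outcome is PE with probability at least $1-\varepsilon$.*

*Proof.* Neutrality is immediate.

**FCM and PE:** The winners begin by taking their first choices. Suppose $S=\emptyset$, and consider any other assignment. The agent who made the earliest pick that it reassigns is lexicographically worse off. So the outcome is PE.

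**EF1:** On a prefix of agent $i$, another agent $j$ gets at most one more item than $i$ in each of steps 4 and 5. In the step where $i$ precedes $j$, agent $j$ gets no more than $i$.

**sd-WSP:** Suppose $i$ misreports her first choice $a$. If another agent ranks $a$ first, her share of $a$ falls from a positive number to zero. Otherwise it falls below one, since with positive probability $S=\{a\}$ and $i$ is not last.

Now suppose she keeps her first choice, and use the same random draws for both reports. Say that a picking sequence from step 4 or 5 *diverges at $a$* if, at the first turn where the runs differ, the truthful agent takes $a$. If no sequence diverges, nothing changes.

Otherwise, let $a$ be her best item at which some sequence diverges, and let $b$ be her false pick at that turn. Neither item is anyone's first choice. Items above $a$ keep their owners in all sequences. The owner of $a$ can change only in sequences where the truthful agent gets it. So it suffices to find one draw in which she loses $a$.

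- If the divergence is in step 5, she loses $a$ there, because she picks only once.
- If she can be last in the order, take such an order and $S=\{a,b\}$.
- Otherwise, she alone has her first choice and there are losers, so there is another winner. The divergence in step 4 comes after every loser's first pick. Let $S$ consist of those picks together with $a$ and $b$, so that $|S|\le n$. Keep the winners, place $i$ last among them, and reverse the order of the losers. In step 5 the losers repeat their picks, and $i$ then takes $b$ instead of $a$.

**sd-WEF:** If $i$ and $j$ have different first choices, $i$ has a positive share of hers and $j$ has none of it. Otherwise, first let $j$ report $\succ_i$, so that their rows are equal. View her actual ranking as a misreport and apply the preceding argument. Either nothing changes, or there is an item $a$ such that all shares of items above $a$ are unchanged, her share of $a$ falls, and nobody else's does. Thus the row of $i$ equals or lexicographically dominates that of $j$ under $\succ_i$. ∎

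**Remark 3.** Exact PE is incompatible with ex-post EF1 and sd-WSP for two agents and four items, even without FCM or neutrality. Coreno and Balbuzanov [2022] prove such a statement for deterministic rules. For lotteries over assignments that are both PE and EF1, let the rankings be $abcd$ and $dbca$. Agent 1 forces the bundle $\{a,b\}$ by reporting $bdac$, and agent 2 forces $\{b,d\}$ by reporting $badc$. These are their best pairs, and EF1 gives each agent exactly two items. So sd-WSP would require both to receive $b$ with certainty.

## 6 Conclusion and Future Work

For ordinal mechanisms that allocate every item among three or more agents, sd-SP and sd-EF force ex-post envy to grow with the number of items. Giving up efficiency does not help, but weakening strategyproofness does.

Several questions remain. We do not know whether sd-SP and ex-post EF1 are compatible for $n\ge3$ without sd-EF, or whether probabilities that depend on cardinal reports allow a truthful mechanism with both fairness guarantees. We have not closed the gap between $\sqrt{\log m}$ and $\log m$, and the thresholds on $m$ in Theorems 2 and 3 are very large. We also leave open whether EF2 can be improved to EF1 in Theorem 4.

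## Appendix

**Proof of Lemma 1.** (i) By sd-EF, $y_R(i,U)$ is the largest of $n$ numbers that sum to zero. All the assertions follow.

(ii) Change the reports one at a time. By sd-SP in both directions, the agent who changes keeps her excess on $U$. By (i), all members of $H$ have that excess both before and after the change.

(iii) The swap preserves every prefix except the one separating $a$ from $b$. Apply (ii) to the preserved prefixes. ∎

**Proof of Lemma 2.** Let $Y(\sigma,\pi)$ be the common excess row of $H$. The common excess row of the other agents is $-\frac{|H|}{n-|H|}Y(\sigma,\pi)$. By Lemma 1(iii), an adjacent swap of $a,b$ in either argument changes $Y$ by a multiple of $\mathbf 1_a-\mathbf 1_b$.

Obtain $\sigma'$ from $\sigma$ by swapping an adjacent pair $\{a,b\}$, and $\pi'$ from $\pi$ by swapping a different adjacent pair. Then
$$Y(\sigma',\pi')-Y(\sigma,\pi')-Y(\sigma',\pi)+Y(\sigma,\pi)$$
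is a multiple of each of two nonparallel vectors, so it is zero. Rankings that agree on $\{a,b\}$ are connected by adjacent swaps of other pairs. Hence $Y(\sigma',\pi)-Y(\sigma,\pi)$ depends on $\pi$ only through its order of $a$ and $b$.

Suppose $\sigma$ has $a,b$ in positions $p,p+1$, and $\pi$ also prefers $a$. Replacing $\pi$ by $\sigma$ and using $Y(\sigma,\sigma)=0$ gives
$$Y(\sigma',\pi)-Y(\sigma,\pi)=Y(\sigma',\sigma)=\delta_H(p)(\mathbf 1_b-\mathbf 1_a).$$
The coefficient $\delta_H(p)$ depends only on $H$ and $p$ by neutrality, and it is nonnegative by Lemma 1(i).

Set $w_H(p)=\sum_{q=p}^{m-1}\delta_H(q)$. Every $\sigma$ can be reached from $\pi$ by adjacent swaps, each reversing a pair that is still ordered as in $\pi$. Summing their effects proves the formula. Finally, if $o$ is first in $\pi$ and last in $\sigma$, members of $H$ get it with probability $1/n+w_H(m)-w_H(1)$, which must be nonnegative. ∎

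**Proof of Lemma 3.** Let agent $s$ report $\sigma$, and let the swapped items be $a,b$, with $a$ preferred in $\sigma$. Put $\eta=\eta_{s-1}$ and $\theta=2nd^2\eta$. The estimates below hold for all window reports of agents $1,\dots,s-1$.

**Only $a$ and $b$ matter:** Let $U$ be a common prefix of $\sigma$ and $\pi$. The excess of agent $s$ on $U$ is unchanged if she reports $\pi$, so it is at most $d\eta$. By Lemma 1(i), $|y(j,U)|\le nd\eta$ for all $j$.

The pair $\{a,b\}$ is a difference of two common prefixes, and so is each other item. Each of these therefore carries an excess of absolute value at most $2nd\eta$. Writing $\alpha_j=y(j,a)$, we obtain
$$\begin{aligned}|y(j,S)-\alpha_j|&\le\theta&&\text{if }a\in S,\ b\notin S,\\|y(j,S)+\alpha_j|&\le\theta&&\text{if }b\in S,\ a\notin S.\end{aligned}\tag{7}$$

**One number nearly determines all $\alpha_j$:** Let $H$ be the agents who prefer $a$ to $b$. It contains $s$ but not $n$. Apply sd-EF and (7) to each agent's prefix ending at the better of $a,b$. This shows that $|\alpha_i-\alpha_j|\le2\theta$ whenever $i,j$ are both in $H$ or both outside $H$.

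Put $\beta=\sum_{j\in H}\alpha_j=-\sum_{j\notin H}\alpha_j$. Then
$$|\beta-\kappa_j\alpha_j|\le2n\theta,\qquad\text{where }\kappa_j=\begin{cases}|H|,&j\in H,\\|H|-n,&j\notin H.\end{cases}\tag{8}$$

**Reducing to two rankings:** Take an agent $j<s$ in $H$, and change her report to $\sigma$ in three moves:

1. Raise $a$ to the top of the window.
2. Order the rest of the window as in $\sigma$.
3. Lower $a$ to its position in $\sigma$.

Each move preserves a prefix that contains $a$ but not $b$. By Lemma 1(ii) and (7), each changes $\alpha_j$ by at most $2\theta$. For an agent $j<s$ outside $H$, do the same with $b$ and $\pi$. The set $H$ never changes. By (8), treating one agent changes $\beta$ by at most $6n\theta+4n\theta=10n\theta$.

After at most $n-2$ agents have been treated, $H$ reports $\sigma$ and everyone else reports $\pi$. Lemma 2 gives $|\beta|\le n\delta$ there. At the original profile, therefore,
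$$|\beta|\le n\delta+10n(n-2)\theta.$$
By (7) and (8), every $|y(j,o)|$ is at most $|\beta|+(2n+1)\theta\le n\delta+10n^2\theta=\gamma_s$. ∎

**Proof of Lemma 4.** Let $D_j=|A(j)\cap U|-|U|/n$. These numbers sum to zero, and each is at most $D_i+k$. In particular, $D_i+k\ge0$. Hence
$$\frac1n\sum_j|D_j|=\frac2n\sum_j\max(D_j,0)\le2(D_i+k).$$
Take expectations and use $\mathbb E D_i=y_R(i,U)\le1$. ∎
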